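# Hannan consistency under partial monitoring when only the suffered losses are controlled

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sequential prediction with unbounded nonnegative losses in the combination of the label efficient and multi-armed bandit problems. The usual conditions for Hannan consistency restrict the losses of every expert, including losses that the algorithm never suffers. We determine what can be achieved if only the sum $V_n$ of the squared *suffered* losses, weighted by the inverse query probabilities, is restricted. A single algorithm is Hannan consistent whenever $V_n=o(n^2/(\ln n\ln\ln n))$, and no algorithm allows $o$ to be replaced by $O$. Under full information the threshold is larger by exactly the factor $\ln n$. The result follows from finite-time upper and lower bounds that match, up to an absolute constant, in all parameters.

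## 1 Introduction

An on-line prediction algorithm repeatedly follows one of $N$ experts and pays the loss of that expert. The losses are set by an environment that may react to the earlier choices. The algorithm is Hannan consistent [13] if, almost surely, its average loss is asymptotically no larger than that of the best expert.

For unbounded losses some growth condition is needed. Allenberg, Auer, Györfi and Ottucsák [1] proved Hannan consistency under partial monitoring when the average squared loss of *each* expert grows at most like a suitable power of the time. This hypothesis largely concerns losses that the algorithm neither pays nor sees. We ask whether it can be placed on the losses that the algorithm actually suffers. In the bandit problem such a condition involves only observed data.

The answer is yes, but it has a price that is absent under full information. In each case of the following table, consistency can be guaranteed if the sum of squares is $o(\cdot)$ of the entry. It cannot be guaranteed if the sum is only bounded by a constant multiple of the entry, however small.

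| Restricted quantity | Full information | Bandit |
|---|---|---|
| squared losses of all experts | $n^2/\ln\ln n$ | $n^2/\ln\ln n$ |
| squared suffered losses | $n^2/\ln\ln n$ | $n^2/(\ln n\ln\ln n)$ |

Behind the last entry is a finite-time result. If the squared suffered losses sum to at most $V$, then the minimax bandit regret at confidence $1-\delta$ is, for large $n$, of order

$$\sqrt{NV\,\ln n\;\ln\frac{N\ln n}{\delta}} .$$

Under full information, second-order bounds for losses of unknown range are due to Cesa-Bianchi *et al.* [6], and consistency for unbounded losses was also studied by V'yugin [21]. In the bandit problem, the log-barrier method gives expected regret of order $\sqrt{NV\ln n}$ against a fixed expert. See Foster *et al.* [9] and Wei and Luo [22] for bounded losses, and Putta and Agrawal [20] and Chen and Zhang [7] for unbounded ones. Lee *et al.* [16] proved data-dependent high-probability bounds for bounded losses, up to logarithmic factors. Chen and Zhang [8] gave a high-probability bound for an unknown range, in terms of the largest loss of any expert.

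The lower bounds of Gerchinovitz and Lattimore [11] are stated in terms of the whole loss sequence. Mayo [18] proved a limitation on trajectory-dependent second-order bounds for linear bandits on the ball. The closest construction to ours is that of Bacchiocchi *et al.* [4], who obtained the lower bound $\sqrt{Nn\ln(N/\delta)}$ by switching off the advantage of an arm after a fixed number of plays. We use this device on many time scales at once. The resulting factor $\ln n$ is related to the logarithm of Lai and Robbins [15].

## 2 Sequential prediction and the feedback models

There are $N\ge2$ experts. In round $t=1,2,\dots$

1. the environment sets losses $\ell_{1,t},\dots,\ell_{N,t}\in[0,\infty)$, which may be random and may depend on the past;
2. the algorithm draws $I_t$ from a distribution $\mathbf p_t$ determined by its earlier choices and feedback;
3. the algorithm suffers $\ell_{I_t,t}$ and receives feedback.

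We use three of the feedback models of [1].

- **Full information (FI):** all losses of the round are revealed.
- **Multi-armed bandit (MAB):** only $\ell_{I_t,t}$ is revealed [3].
- **Label efficient bandit (LE($\varepsilon_t$)+MAB):** an independent coin $S_t$ with known $\mathbb P(S_t=1)=\varepsilon_t>0$ is tossed, and $\ell_{I_t,t}$ is revealed if $S_t=1$ [5, 12].

In the first two models we put $\varepsilon_t=1$. Let $\widehat L_n=\sum_{t\le n}\ell_{I_t,t}$ and $L_{i,n}=\sum_{t\le n}\ell_{i,t}$. The regret is $R_n=\widehat L_n-\min_iL_{i,n}$, and Hannan consistency means $\limsup_nR_n/n\le0$ a.s. Define

$$V_n=\sum_{t=1}^n\frac{\ell_{I_t,t}^2}{\varepsilon_t},\qquad Q_n=\sum_{t=1}^n\frac{\max_i\ell_{i,t}^2}{\varepsilon_t},\qquad \mu_n=\sum_{t=1}^n\varepsilon_t .$$

Always $V_n\le Q_n$, and the ratio $Q_n/V_n$ can be arbitrarily large. We write $\mathbb E_t$ for expectation given the past and the losses of round $t$. The letter $C$ denotes absolute constants, which we do not optimize.

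## 3 The algorithm

The algorithm is designed for LE($\varepsilon_t$)+MAB, and its only parameter is $\delta\in(0,1/2]$. It follows a regularized leader whose regularizer is learned separately on each dyadic range of probabilities.

The *level* of a probability $p>0$ is

$$s(p)=\min\{s\in\{0,1,\dots\}:Np>2^{-s}\}.$$

Thus $Np\le2^{1-s}$ if $s(p)=s\ge1$. Each level has a convex, continuously differentiable regularizer,

$$\varphi_0(p)=\ln\frac2{1+Np},\qquad \varphi_s(p)=(1-2^{s-1}Np)_+^2\quad(s\ge1).$$

For every probability vector $\mathbf q$ and every $p>0$,

$$0\le\sum_i\varphi_s(q_i)\le N,\qquad \varphi_{s(p)}''\ge\frac1{4p^2}\ \text{ on }(0,p).\tag{1}$$

For $s=0$ the nonnegativity is Jensen's inequality. The other claims are immediate.

Each level clips its observations at a threshold $2^m$, which is also the weight of its regularizer. A *stage* is a pair of integers $(s,m)$ with $s\ge0$ and $m\ge-s$. Put

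$$\lambda_{s,m}=\ln\frac N\delta+3\ln(2s+m+4),\qquad k_{s,m}=N\lambda_{s,m},\qquad d_{s,m}=2^{s+m}k_{s,m}.$$

The budget $k_{s,m}$ increases in both indices, and $k_{s,m+1}\le2k_{s,m}$. The number $d_{s,m}$ is a confidence margin, in the spirit of Auer *et al.* [3]. The logarithmic transform in step 4 of Figure 1 is a device of Audibert and Bubeck [2] that also underlies the analysis of Neu [19].

> **Algorithm Ladder**
>
> Initialization: $\widetilde L_{i,0}=0$ and $M_{s,m}(0)=0$ for all experts and stages.
>
> For each round $t=1,2,\dots$
>
> 1. For each level $s$ let $m_{s,t}=\min\{m\ge-s:M_{s,m}(t-1)\le k_{s,m}\}$.
> 2. Let $\mathbf p_t$ be the probability vector minimizing
> $$G_t(\mathbf q)=\sum_iq_i\widetilde L_{i,t-1}+\sum_{s\ge0}2^{m_{s,t}}\sum_i\varphi_s(q_i).$$
> 3. Draw $I_t$ from $\mathbf p_t$ and toss $S_t$. Put $s_t=s(p_{I_t,t})$ and $m_t=m_{s_t,t}$.
> 4. Compute
> $$y_t=S_t\ell_{I_t,t}/\varepsilon_t,\qquad x_t=\min\{y_t,2^{m_t}\},\qquad z_t=2^{m_t}\ln(1+2^{-m_t}x_t).$$
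> 5. Update
> $$M_{s,m}(t)=\sum_{\tau\le t:\,s_\tau=s}\min\{2^{-m}y_\tau,1\}^2,\qquad A_{i,s,m}(t)=\sum_{\tau\le t:\,(I_\tau,s_\tau,m_\tau)=(i,s,m)}\frac{z_\tau}{p_{i,\tau}}.$$
> 6. Set
> $$\widetilde L_{i,t}=\sum_{m\ge0}A_{i,0,m}(t)+\sum_{s\ge1}\sum_{m\ge-s}\big(A_{i,s,m}(t)-d_{s,m}\big)_+.$$

**Fig. 1.** Algorithm Ladder for LE($\varepsilon_t$)+MAB

The exponent $m_{s,t}$ is finite and nondecreasing in $t$. At any time it equals $-s$ for all but finitely many $s$, so the series defining $G_t$ converges uniformly.

## 4 Bounds on the regret

Let $\kappa=N\ln(N/\delta)$ and

$$H_n=\ln\Big(e+\min\Big\{\frac{\mu_n}\kappa,\frac{Q_n}{1+V_n}\Big\}\Big),\qquad \Lambda_n=\ln\frac{NH_n\ln(3+V_n)}\delta .$$

**Theorem 1.** *For every environment there is an almost surely finite random variable $W\ge0$ with $\mathbb P(W>0)\le\delta$ such that algorithm* Ladder *satisfies, for all $n$,*

$$R_n\le C\Big(\sqrt{NV_nH_n\Lambda_n}+NH_n\Lambda_n+W\Big).$$

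Two logarithmic factors are needed even when the losses are bounded.

**Theorem 2.** *There is an absolute constant $H_0$ with the following property. Let $\delta\in(0,1/2]$, $v>0$, and $\varepsilon_t\le\varepsilon\le1$ for $t\le n$. Put $H=\ln(n/v)$ and $\Lambda=\ln(NH/\delta)$, and assume $H\ge H_0$ and $\varepsilon v\ge NH\Lambda$. Then there is an environment with losses in $[0,1]$ in which $\sum_{t\le n}\ell_{I_t,t}^2\le v$ always holds, and every algorithm for* LE($\varepsilon_t$)+MAB *has*

$$\mathbb P\Big(R_n\ge\frac1{512}\sqrt{\frac{NvH\Lambda}\varepsilon}\Big)>\delta .$$

**Corollary 1.** *Let $\varepsilon_t=\varepsilon$ and $V>0$, and suppose that $H=\ln(\varepsilon n/\kappa)$ exceeds a sufficiently large absolute constant. Let $r^*$ be the infimum of the numbers $r$ for which some algorithm has $\mathbb P(R_n>r)\le\delta$ in all environments that guarantee $V_n\le V$. Then, up to absolute constant factors,*

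$$r^*\asymp\sqrt{NVH\ln(NH/\delta)} .$$

*Remark 1.* In the MAB problem $V_n$ is observed and $H_n\le\ln(e+n)$. Theorem 1 therefore lets the algorithm compute a confidence bound on its own regret, valid at all times, assuming only that the losses are nonnegative.

*Remark 2.* Since $\ln(e+x)\le1+x$, we have $V_nH_n\le2Q_n$. So the leading term of Theorem 1 is also $O(\sqrt{NQ_n\Lambda_n})$, without the factor $\ln n$ of the log-barrier bound in [7].

*Remark 3.* For losses in $[0,1]$, bounds in terms of the *sum* of the losses need not depend on the horizon [1, 17, 23]. By Theorem 2, high-probability bounds in terms of the sum of the *squared* suffered losses must.

For the proof of Theorem 1, fix $n$ and a best expert $i$. Let $\sigma=2^{m^*}$, where the integer $m^*\ge0$ will be chosen later. Then

$$R_n=\Big(\widehat L_n-\sum_{t\le n}\min\{y_t,\sigma\}\Big)+\sum_{t\le n}\big(\min\{y_t,\sigma\}-x_t\big)+\Big(\sum_{t\le n}x_t-\widetilde L_{i,n}\Big)+\big(\widetilde L_{i,n}-L_{i,n}\big).\tag{2}$$

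We bound these terms with the help of

$$B_n=\sum_{s\ge0}\sum_{m=-s}^{m_{s,n+1}}2^mk_{s,m},\qquad D_n=\sum_{m<m^*}2^m\sum_{s\ge\max\{0,-m\}}\min\{M_{s,m}(n),2k_{s,m}\}.$$

For every stage,

$$\sum_{t\le n:\,s_t=s,\ m_t\le m}\min\{2^{-m}y_t,1\}^2\le k_{s,m}+1\le2k_{s,m}.\tag{3}$$

Indeed, if $t$ is the last round in the sum, then $M_{s,m}(t-1)\le M_{s,m_t}(t-1)\le k_{s,m_t}\le k_{s,m}$.

**Lemma 1.** *For all $i$ and $n$, $\ \sum_{t\le n}x_t\le\widetilde L_{i,n}+8B_n$.*

*Proof.* By (3),

$$\sum_{t\le n}2^{-m_t}x_t^2\le2B_n.\tag{4}$$

Write $\pi_t=p_{I_t,t}$ and $g_t=\pi_t(\widetilde L_{I_t,t}-\widetilde L_{I_t,t-1})$, so that $0\le g_t\le z_t\le x_t$. From $\ln(1+x)\ge x-x^2/2$ and (4) we get $\sum_t(x_t-z_t)\le B_n$.

On level $0$ we have $g_t=z_t$. For a given expert and a given stage with $s\ge1$, the quantities $(z_t-g_t)/\pi_t$ sum to at most $d_{s,m}$, and $\pi_t\le2^{1-s}/N$. Summing over experts and stages gives $\sum_t(z_t-g_t)\le2B_n$.

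It remains to bound $\sum_tg_t$. The function $G_t$ is the sum of $2^{m_t}\varphi_{s_t}(q_{I_t})$ and a convex function. Since $\mathbf p_t$ minimizes $G_t$, the difference $G_t(\mathbf q)-G_t(\mathbf p_t)$ is at least the Bregman divergence of the first summand. By (1) this is at least $2^{m_t}u^2/8$, where $u=(1-q_{I_t}/\pi_t)_+$. The regularizers are nonnegative by (1) and their weights do not decrease, so

$$G_{t+1}(\mathbf q)\ge G_t(\mathbf q)+g_t\frac{q_{I_t}}{\pi_t}\ge G_t(\mathbf p_t)+\frac{2^{m_t}u^2}8+g_t(1-u)\ge G_t(\mathbf p_t)+g_t-2\cdot2^{-m_t}g_t^2 .$$

Take $\mathbf q=\mathbf p_{t+1}$, sum over $t$, and use $G_1\ge0$ and (4). This gives $\sum_tg_t\le\min G_{n+1}+4B_n$. Evaluating $G_{n+1}$ at the $i$th unit vector gives $\min G_{n+1}\le\widetilde L_{i,n}+B_n$. Adding the three estimates proves the lemma. □

Let $\chi_{i,s,m,t}$ be the indicator that $p_{i,t}>0$, $s(p_{i,t})=s$ and $m_{s,t}=m$.

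**Lemma 2.** *Each of the following inequalities holds for all $n$, with its own random excess $w\ge0$ not depending on $n$. The sum $W$ of all these excesses is almost surely finite, and $\mathbb P(W>0)\le\delta$.*

(a) *For every expert $i$ and stage $(s,m)$,*
$$A_{i,s,m}(n)\le\sum_{t\le n}\chi_{i,s,m,t}\,\ell_{i,t}+d_{s,m}+w.$$

(b) *For every $m\ge0$,*
$$\widehat L_n-\sum_{t\le n}\min\{y_t,2^m\}\le2^{-m}V_n+2^m\lambda_{0,m}+w.$$

(c) *For every $m\ge0$,*
$$2^m\sum_{s\ge0}M_{s,m}(n)\le2^{1-m}V_n+2^m\lambda_{0,m}+w.$$

(d) *For every stage $(h,m)$,*
$$2^m\sum_{s>h}M_{s,m}(n)\le2^{m+1-h}\min\{4^{-m}Q_n,\mu_n\}+2^m\lambda_{h,m}+w.$$

*Proof.* For each inequality we exhibit a nonnegative supermartingale $Z_n$ with $Z_0=1$.

(a) Let $\theta=2^{-s-m}/N$. If $\chi_{i,s,m,t}=1$, then $\theta2^m/p_{i,t}\le1$. Hence on $\{I_t=i\}$,

$$e^{\theta z_t/p_{i,t}}=(1+2^{-m}x_t)^{\theta2^m/p_{i,t}}\le1+\theta y_t/p_{i,t}.$$

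Since $\mathbb E_t[\mathbb I_{\{I_t=i\}}y_t/p_{i,t}]=\ell_{i,t}$, we may take $Z_n=\exp\big(\theta A_{i,s,m}(n)-\theta\sum_{t\le n}\chi_{i,s,m,t}\ell_{i,t}\big)$.

(b) For $u\ge0$ we have $e^{-\min\{u,1\}}\le1-u+u^2$. Apply this to $u=2^{-m}y_t$, and use $\mathbb E_t[y_t\mid I_t]=\ell_{I_t,t}$ and $\mathbb E_t[y_t^2\mid I_t]=\ell_{I_t,t}^2/\varepsilon_t$. We may take $Z_n=\exp\big(2^{-m}\widehat L_n-\sum_{t\le n}\min\{2^{-m}y_t,1\}-4^{-m}V_n\big)$.

(c), (d) A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^\xi\le e^{2\mathbb E\xi}$. For $\xi_t=\min\{2^{-m}y_t,1\}^2$ we have

$$\mathbb E_t[\xi_t\mid I_t]\le\min\{4^{-m}\ell_{I_t,t}^2/\varepsilon_t,\ \varepsilon_t\}.$$

For (c) take $Z_n=\exp(\sum_{t\le n}\xi_t-2\cdot4^{-m}V_n)$. For (d) put $\xi_t'=\xi_t\mathbb I_{\{s_t>h\}}$ and take $Z_n=\exp\sum_{t\le n}(\xi_t'-2\mathbb E_t\xi_t')$. The event $s_t>h$ has conditional probability at most $2^{-h}$, so $\sum_{t\le n}\mathbb E_t\xi_t'\le2^{-h}\min\{4^{-m}Q_n,\mu_n\}$.

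In each case let $w$ be the smallest admissible excess. By the maximal inequality, $\sup_nZ_n<\infty$ a.s., so $w$ is finite. Moreover, $w=0$ unless $\sup_nZ_n>e^\lambda$, where $\lambda$ belongs to the corresponding stage. This has probability at most $e^{-\lambda}$.

Each stage carries at most $N+3$ inequalities, and there are $j+1$ stages with $2s+m=j$. Therefore the probabilities sum to at most

$$(N+3)\frac\delta N\sum_{j\ge0}\frac{j+1}{(j+4)^3}\le\frac52\cdot\frac\delta3<\delta .$$

By the Borel–Cantelli lemma only finitely many excesses are positive. □

**Lemma 3.** *For all $n$ and $m^*\ge0$,*

$$\sum_{t\le n}\big(\min\{y_t,\sigma\}-x_t\big)\le D_n,\qquad B_n\le C\kappa+4D_n+32V_n/\sigma+8W.$$

*Proof.* We have $\min\{y_t,\sigma\}-x_t\le\sum_{m_t\le m<m^*}2^m\mathbb I_{\{y_t>2^m\}}$. The number of rounds with $s_t=s$, $m_t\le m$ and $y_t>2^m$ is at most $M_{s,m}(n)$, and by (3) it is at most $2k_{s,m}$. This proves the first claim.

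Call a stage *closed* if $m<m_{s,n+1}$. A closed stage has $M_{s,m}(n)>k_{s,m}$. The terms of $B_n$ with $m=-s$ sum to at most $C\kappa$. Every other term is at most four times the term of the closed stage $(s,m-1)$. Thus

$$B_n\le C\kappa+4\sum_mT_m,\qquad T_m=2^m\sum_{s:\,(s,m)\text{ closed}}k_{s,m}.$$

Clearly $\sum_{m<m^*}T_m\le D_n$. If $m\ge m^*$ and $T_m>0$, then $T_m\ge2\cdot2^m\lambda_{0,m}$, because $N\ge2$. Lemma 2(c) then gives $T_m\le2^{1-m}V_n+T_m/2+w$. Hence $\sum_{m\ge m^*}T_m\le8V_n/\sigma+2W$. □

**Proof of Theorem 1.** For given $i$ and $t$, at most one indicator $\chi_{i,s,m,t}$ is nonzero. So Lemma 2(a) and step 6 of the algorithm give

$$\widetilde L_{i,n}\le L_{i,n}+\sum_{m=0}^{m_{0,n+1}}d_{0,m}+W\le L_{i,n}+B_n+W.$$

Inserting this and Lemmas 1, 2(b) and 3 into (2), we obtain

$$R_n\le C\big(V_n/\sigma+\sigma\lambda_{0,m^*}+\kappa+D_n+W\big)\tag{5}$$

simultaneously for all $n$ and $m^*\ge0$.

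Put $U=NH_n\Lambda_n\ge\kappa$, and let $m^*\ge0$ be the smallest integer with $\sigma^2U\ge V_n$. Then $\sigma\le1+2\sqrt{V_n/U}$ and $m^*\le C\ln(3+V_n)$. The first three terms of (5) are therefore at most $C\sigma U$.

To bound $D_n$, consider $m=m^*-j$ with $j\ge1$, and put $h=\lceil2H_n\rceil+2j$. Then $(h,m)$ is a stage, $h+1\le CjH_n$ and $\lambda_{h,m}\le Cj\Lambda_n$. The levels $s\le h$ contribute at most $2(h+1)k_{h,m}\le Cj^2U$ to the inner sum of $D_n$. For the levels $s>h$ we use Lemma 2(d). By the definition of $H_n$,

$$2^{-h}\min\{4^{-m}Q_n,\mu_n\}\le e^{-H_n}\min\{Q_n/\sigma^2,\mu_n\}\le\frac{1+V_n}{\sigma^2}+\kappa\le3U.$$

Different values of $j$ involve different excesses, so

$$D_n\le C\sigma U\sum_{j\ge1}j^22^{-j}+W.$$

Now (5) gives $R_n\le C(\sigma U+W)\le C(\sqrt{UV_n}+U+W)$. □

**Proof of Theorem 2.** We hide independent opportunities in about $NH$ places. Missing one of them causes large regret, and so does inspecting half of them.

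*Parameters.* Let

$$J=\lfloor H/3\rfloor,\qquad K=(N-1)J,\qquad a=\tfrac12\sqrt{v/n},\qquad q=\Big\lfloor\frac v{4aK}\Big\rfloor,$$

$$u=\tfrac12\ln\frac K\delta,\qquad \Delta=\sqrt{\frac u{16\varepsilon aq}},\qquad r=\frac{a\Delta qK}8 .$$

If $H_0$ is large enough, then $K\ge2^{30}$, $a\le1/3$, $v\ge4K$, and

$$NH/8\le K\le NH/3,\qquad\Lambda/4\le u\le\Lambda/2,\qquad v/8\le aqK\le v/4 .$$

Consequently

$$\Delta^2\le\frac{uK}{2\varepsilon v}<\frac14,\qquad r^2=\frac{uK\cdot aqK}{1024\,\varepsilon}\ge\frac{NvH\Lambda}{512^2\,\varepsilon}.$$

Put $t_0=0$ and $t_j=2\cdot4^jqK$ for $1\le j\le J$. Then $t_J\le4^J\sqrt{vn}\le n$.

*The environment.* Expert 1 always has loss $a$. A *cell* is a pair $(i,j)$ with $2\le i\le N$ and $1\le j\le J$. Each of the $K$ cells is independently *good* with probability $1/64$, and *bad* otherwise.

In the window $(t_{j-1},t_j]$, expert $i$ has fresh Bernoulli losses. Their mean is $a(1-\Delta)$ if $(i,j)$ is good and $a(1+\Delta)$ if it is bad. Once $i$ has been chosen $q$ times in this window, the cell is *exhausted*, and the loss of $i$ equals $a$ for the rest of the window.

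Finally, all losses are set to zero after the first round $t$ at which $R_t\ge r$, or $\sum_{\tau\le t}\ell_{I_\tau,\tau}^2>v-1$, or $t=t_J$. This enforces the bound $v$. It suffices to show that *without* the first two stopping rules, with probability greater than $\delta$,

$$\max_{t\le t_J}R_t\ge r\qquad\text{and}\qquad\sum_{t\le t_J}\ell_{I_t,t}^2\le v-1.\tag{6}$$

*Fluctuations.* Let $\bar\ell_{i,t}$ be the mean of $\ell_{i,t}$ given the states of the cells and the earlier rounds. Given these, $I_t$ is independent of the losses of round $t$. So

$$X_t=\sum_{\tau\le t}(\ell_{I_\tau,\tau}-\bar\ell_{I_\tau,\tau}),\qquad Y_{i,t}=\sum_{\tau\le t}(\ell_{i,\tau}-\bar\ell_{i,\tau})$$

are martingales in the filtration that reveals $I_t$ before the losses of round $t$. Their conditional variances sum to at most $2aqK$ and $2at$, respectively.

Freedman's inequality [10] states that a martingale starting at zero, with increments at most 1 and total conditional variance at most $b$, reaches $x>0$ with probability at most $\exp(-x^2/(2b+2x/3))$. Let $F$ be the event that $\max_{t\le t_J}|X_t|\ge r$, or that $Y_{i,t_j}\ge a\Delta t_j/4$ for some cell $(i,j)$. Then

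$$\mathbb P(F)\le(K+2)e^{-a\Delta^2qK/320}\le(K+2)(\delta/K)^{K/10240}\le\delta/4 .$$

Outside $F$, the squared suffered losses sum to at most $na^2+\frac32aqK+r\le3v/4\le v-1$. This is the second part of (6).

*Two sources of regret.* Let $E_1$ be the event that at least $K/2$ cells become exhausted, and $E_2$ the event that at most $K/8$ cells are good. By Markov's inequality, $\mathbb P(E_2)\ge7/8$. On $(E_1\cap E_2)\setminus F$,

$$\widehat L_{t_J}-L_{1,t_J}\ge a\Delta\Big(\frac{qK}2-2\cdot\frac{qK}8\Big)-r=r.$$

Let $E_3$ be the event that some good cell $(i,j)$ is never exhausted. Since $t_{j-1}\le t_j/4$ and $t_j\ge8qK$, on $E_3\setminus F$ we have

$$L_{i,t_j}\le at_j-\frac{a\Delta t_j}2+\frac{a\Delta t_j}4\le at_j-16r,\qquad \widehat L_{t_j}\ge at_j-a\Delta qK-r=at_j-9r.$$

Hence (6) holds on $\big((E_1\cap E_2)\cup E_3\big)\setminus F$.

*The posterior.* Let $O$ be the record $(I_t,S_t,S_t\ell_{I_t,t})_{t\le t_J}$. For a cell $c$, let $\rho_c$ be the likelihood ratio, bad against good, of the Bernoulli losses observed in $c$.

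Given the states, the probability of a record is a factor independent of the states times one likelihood for each cell. This is because both the choices of the algorithm and the exhaustion of the cells are governed by the record. So, given $O$, the states are independent, and $c$ is good with probability $1/(1+63\rho_c)$.

There are at most $q$ plays in $c$ with a Bernoulli loss. Each multiplies the likelihood ratio by a factor whose conditional mean is 1 if $c$ is good. If $c$ is bad, the conditional mean is

$$1+\varepsilon_t\frac{(2a\Delta)^2}{a(1-\Delta)\,(1-a(1-\Delta))}\le1+16\varepsilon a\Delta^2=1+\frac uq .$$

Thus $\mathbb E\rho_c\le e^u$, and the event $E_4=\{\sum_c\rho_c\le8Ke^u\}$ has probability at least $7/8$.

The event $E_4\setminus E_1$ is determined by $O$. On it, at least $K/4$ unexhausted cells have $\rho_c\le32e^u$, and each of them is good with posterior probability at least $e^{-u}/2048$. Since $Ke^{-u}=\sqrt{K\delta}\ge2^{15}\delta$, on this event

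$$\mathbb P(E_3\mid O)\ge1-\exp(-Ke^{-u}/8192)\ge1-e^{-4\delta}\ge1.7\,\delta .$$

Therefore

$$\mathbb P\big((E_1\cap E_2)\cup E_3\big)\ge\mathbb P(E_1\cap E_2)+1.7\,\delta\,\mathbb P(E_4\setminus E_1)\ge1.7\,\delta\,\mathbb P(E_2\cap E_4)>\tfrac54\delta .$$

Subtracting $\mathbb P(F)\le\delta/4$ completes the proof. □

**Proof of Corollary 1.** By rescaling the losses, $r^*$ is proportional to $\sqrt V$, so each bound needs checking for only one value of $V$. Let $\Lambda=\ln(NH/\delta)$.

For the upper bound take $V=NH\Lambda$. Then $H_n\le2H$ and $\Lambda_n\le C\Lambda$, and Theorem 1 applies.

For the lower bound take $v=NH\Lambda/\varepsilon$ and $V=v/\varepsilon$. Then $\ln(n/v)=H-\ln(H\Lambda/\ln(N/\delta))$. This lies in $[H/2,H]$, because $1\le\Lambda/\ln(N/\delta)\le1+\ln H$. So Theorem 2 applies. □

## 5 Hannan consistency

We now give the growth thresholds for consistency. The algorithms in the positive statements receive no information about the growth of the losses.

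**Theorem 3.**

(i) *Run algorithm* Ladder *with $\delta=1/2$ and arbitrary query probabilities. In every environment, $\limsup_nR_n/n\le0$ holds almost surely on the event that*

$$V_n=o\Big(\frac{n^2}{\ln n\ln\ln n}\Big)\qquad\text{or}\qquad Q_n=o\Big(\frac{n^2}{\ln\ln n}\Big).$$

(ii) *Let $\varepsilon_t=\varepsilon_0t^{-\beta}$ with $0<\varepsilon_0\le1$ and $0\le\beta<1$. For every $c>0$ there is an environment that guarantees*

$$V_n\le\frac{c\,n^2}{\ln n\ln\ln n}\qquad(n\ge16),$$

*and in which every algorithm for* LE($\varepsilon_t$)+MAB *has $\limsup_nR_n/n>0$ a.s.*

(iii) *Under full information, some algorithm has $\limsup_nR_n/n\le0$ almost surely on the event $V_n=o(n^2/\ln\ln n)$, in every environment. For every $c>0$ there is an environment with $Q_n\le cn^2/\ln\ln n$ for $n\ge16$ in which every algorithm has $\limsup_nR_n/n>0$ a.s.*

*Remark 4.* (Special cases) The MAB problem is the case $\varepsilon_0=1$, $\beta=0$. Since $V_n\le Q_n$, and a bandit algorithm can also be run under full information, the theorem gives all four entries of the table in Section 1.

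*Remark 5.* (Polynomial growth) Theorem 3 of [1] assumes $\max_i\frac1n\sum_{t\le n}\ell_{i,t}^2=O(n^\nu)$, and its parameter constraints require $3\nu/2+\beta<1$. Under this growth assumption $Q_n=O(n^{1+\nu+\beta})$. So part (i) gives consistency for $\nu+\beta<1$, with $\nu$ unknown. The same range is obtained if the assumption is made only for the suffered losses. By Lemma 5 below, $\nu+\beta=1$ does not suffice.

*Remark 6.* (Reacting environments) The environments of Theorem 2 and of part (ii) react to the chosen experts, as the model of [1] permits. They do not need to know the algorithm or the coins $S_t$. We leave open whether the threshold for $V_n$ changes if the losses must be fixed in advance.

## 6 Proof

Theorem 3 is the union of four lemmas. Lemma 4 is part (i), Lemma 5 contains part (ii), and Lemmas 6 and 7 give part (iii).

**Lemma 4.** *On either event of part* (i), *the bound of Theorem 1 is almost surely $o(n)$.*

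*Proof.* We have $H_n\le\ln(e+n)$. On both events $V_n\le n^2$ for large $n$, so $\Lambda_n=O(\ln\ln n)$. On the first event $V_nH_n=o(n^2/\ln\ln n)$ directly. On the second the same holds because $V_nH_n\le2Q_n$. Finally, $W$ is almost surely finite. □

**Lemma 5.** *Part* (ii) *holds. For the same query probabilities there is also an environment with $\ell_{i,t}^2\le t^{1-\beta}$ in which every algorithm has $\limsup_nR_n/n>0$ a.s.*

*Proof.* Fix $\alpha\in(\beta,1)$. Let $f(n)=n^2/(\ln n\ln\ln n)$, which increases for $n\ge16$. For large $n$, Theorem 2 applies to the block of rounds $(n,2n]$ with

$$\delta=\tfrac12,\qquad\varepsilon=\varepsilon_n,\qquad v=n^\alpha,\qquad H=(1-\alpha)\ln n .$$

Multiply its losses by $b_n$, where $b_n^2=c\,\varepsilon_nf(n)/(4v)$. In the block $\varepsilon_t\ge\varepsilon_n/2$, so the block adds at most $cf(n)/2$ to $V$. For large $n$ we have $N\Lambda\ge\ln\ln n$. Hence, with probability greater than $1/2$, the regret within the block is at least

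$$\frac{b_n}{512}\sqrt{\frac{NvH\Lambda}{\varepsilon_n}}=\frac{\sqrt{cf(n)NH\Lambda}}{1024}\ge c'n,\qquad c'=\frac{\sqrt{c(1-\alpha)}}{1024}.$$

Use such blocks, with independent randomness, at times $n_1<n_2<\cdots$, and let all other losses be zero. Choose $n_1$ large and the sequence so sparse that

$$n_{k+1}\ge2n_k,\qquad f(n_{k+1})\ge2f(n_k),\qquad\sum_{l<k}n_lb_{n_l}\le c'n_k/2 .$$

For $n_k<n\le n_{k+1}$ we then have $V_n\le cf(n_k)\le cf(n)$.

Given the past, the algorithm acts in block $k$ as an algorithm for the problem of Theorem 2. Every expert has lost at most $c'n_k/2$ before this block. So $R_{2n_k}\ge c'n_k/2$ with conditional probability greater than $1/2$. Almost surely this happens for infinitely many $k$, and $\limsup_nR_n/n\ge c'/4$.

For the second statement take instead $v=e^{-H_0}n$ and $b_n^2=n^{1-\beta}$. Theorem 2 again applies for large $n$, and gives block regret at least $e^{-H_0/2}n/512$ with probability greater than $1/2$. The blocks are joined in the same way. □

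**Lemma 6.** *Under full information there is an algorithm that, in every environment, satisfies*

$$R_n\le C\sqrt{(1+V_n)\ln\big(N\ln(3+V_n)\big)}+W'$$

*for all $n$, with an almost surely finite $W'$.*

*Proof.* The *phase* $k(t)$ of round $t$ is the smallest $k\ge1$ with $V_{t-1}\le4^k$. In phase $k$, run exponential weighting from uniform weights with $\eta=2^{-k}\sqrt{\ln(Nk^2)}$.

Fix $k$ and put $\zeta_t=\sum_ip_{i,t}e^{-\eta\ell_{i,t}}$. Then

$$\mathbb E_t\big[(2-e^{-\eta\ell_{I_t,t}})\zeta_t\big]=(2-\zeta_t)\zeta_t\le1 .$$

So the running product of the factors $(2-e^{-\eta\ell_{I_t,t}})\zeta_t$ over phase $k$ is a nonnegative supermartingale. By the maximal inequality and the Borel–Cantelli lemma, it stays at most $k^2e^{\eta w_k}$, where almost surely all $w_k\ge0$ are finite and only finitely many are positive.

Over an initial segment of the phase, $\prod_t\zeta_t\ge N^{-1}\exp(-\eta\sum_t\ell_{i,t})$ for every $i$. Also $\ln(2-e^{-x})\ge x-x^2$ for $x\ge0$, since $u=1-e^{-x}\ge0$ lies in $[x-x^2/2,x]$ and $\ln(1+u)\ge u-u^2/2$. Taking logarithms, over such a segment

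$$\sum_t(\ell_{I_t,t}-\ell_{i,t})\le\frac{\ln(Nk^2)}\eta+\eta\sum_t\ell_{I_t,t}^2+w_k .$$

The rounds $t\le n$ with $k(t)=k(t+1)=k$ form an initial segment whose squared suffered losses sum to at most $4^k$. They contribute at most $2^{k+1}\sqrt{\ln(Nk^2)}+w_k$. A round with $k(t+1)>k(t)$ contributes at most $2^{k(t+1)}$, and these exponents are distinct. Summing over $k\le k(n+1)$ and using $2^{k(n+1)}\le2+2\sqrt{V_n}$ proves the claim with $W'=\sum_kw_k$. □

**Lemma 7.** *The second statement of part* (iii) *holds.*

*Proof.* Let $b_t^2=ct/\ln\ln t$ for $t\ge16$, and $b_t=0$ before. In each round a fair coin decides whether expert 1 has loss $b_t$ and all others have loss $0$, or the reverse. Then $Q_n\le cn^2/\ln\ln n$ and $Q_n\sim cn^2/(2\ln\ln n)$.

For any algorithm, $\ell_{I_t,t}=b_t(1+\omega_t)/2$ with independent symmetric signs $\omega_t$. Since $\min_iL_{i,n}\le\frac12\sum_{t\le n}b_t$, we get $R_n\ge\frac12\sum_{t\le n}b_t\omega_t$.

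Kolmogorov's law of the iterated logarithm [14] gives

$$\limsup_n\frac{\sum_{t\le n}b_t\omega_t}{\sqrt{2Q_n\ln\ln Q_n}}=1\quad a.s.$$

whenever $Q_n=\sum_{t\le n}b_t^2\to\infty$ and $b_n^2=o(Q_n/\ln\ln Q_n)$. Both conditions hold, so $\limsup_nR_n/n\ge\sqrt c/2$ a.s. □
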